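# Sure screening by directional regression via a chi-square representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sure screening theorem of Xu, Yu and Shao (2018) for ultrahigh dimensional data with a censored response. Their index is four times a chi-square divergence between two distributions on pairs of slices. In this form the sample mean cancels, and the sample variance only normalizes a vector of U-statistics. The theorem then follows from one deterministic inequality and one union bound. The conditions are unchanged and both constants in the conclusion are smaller.

*Key Words:* Chi-square divergence; Directional regression; Sure independence screening; U-statistic.

## 1 Introduction

Survival studies often record far more covariates than subjects. Let $T$ be a lifetime, $C$ a censoring time and $\mathbf X=(x_1,\ldots,x_p)^T$ a covariate vector. The data are $n$ independent copies of $(\mathbf X,T^o,\delta)$, with $T^o=\min\{T,C\}$ and $\delta=I(T\le C)$. Write $\mathcal A$ for the smallest index set such that $(T,C)$ and $\mathbf X$ are independent given $\{x_k:k\in\mathcal A\}$. In the terminology of Fan and Lv (2008), a procedure has the sure screening property if it retains all of $\mathcal A$ with probability tending to one.

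Several marginal indices achieve this without a regression model. Li, Zhong and Zhu (2012) used distance correlation, which they analyzed through U-statistics. Yu, Dong and Shao (2016) used sliced inverse regression. For censored responses, Xu, Yu and Shao (2018) derived an index from the directional regression of Li and Wang (2007). Their main result, Theorem 3.1, gives the uniform estimation rate $(\log p/n)^{1/2}$ and hence sure screening.

The only proof of that theorem known to us is the original one. It starts with tail bounds for the probabilities, first moments and second moments of the slices. It carries these bounds through a reciprocal, three different ratios and the square of a sum, splitting events at each step and introducing five auxiliary constants. The effect of estimating the means and variances is not worked out there.

We work with pairs of observations instead. The index then depends only on two probability vectors, and the first and second moments need no separate analysis. Section 2 gives this reduction, Section 3 states the theorem, and the Appendix contains the proofs. The one result used without proof is Hoeffding's inequality for a binomial proportion.

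## 2 Modified Directional Regression Index as a Divergence

Divide the range of $(\delta,T^o)$ into $H$ fixed slices of positive probability. In Xu et al. (2018), these are intervals for $T^o$ within the censored and uncensored groups. Let $S\in\{1,\ldots,H\}$ be the slice label, $p_h=\Pr(S=h)$ and $q=\min_h p_h$, so that $Hq\le1$. Let $x_k$ have mean $\mu_k$ and variance $\sigma_k^2>0$, and put
$$
z_k=(x_k-\mu_k)/\sigma_k,\qquad U_{hk}=E[z_kI(S=h)],\qquad V_{hk}=E[z_k^2I(S=h)].
$$
The modified directional regression index is
$$
g_k=2\sum_h p_h(V_{hk}/p_h-1)^2+4\Big(\sum_h U_{hk}^2/p_h\Big)^2. \tag{2.1}
$$

The estimator $\hat g_k$ is the same functional of the empirical distribution. It uses the slice frequencies $\hat p_h$ and the values $\hat z_{ki}=(x_{ki}-\hat\mu_k)/\hat\sigma_k$, where $\hat\mu_k$ is the sample mean and $\hat\sigma_k^2=n^{-1}\sum_i(x_{ki}-\hat\mu_k)^2$. We set $\hat g_k=0$ when the formula is undefined, that is, when $\hat\sigma_k=0$ or a slice is empty.

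Let $(z_k',S')$ be an independent copy of $(z_k,S)$. For each of the $H^2$ ordered pairs $c=(h,l)$, define
$$
\pi_c=p_hp_l,\qquad a_{kc}=E\big[\tfrac12(z_k-z_k')^2\,I\{(S,S')=c\}\big].
$$
Both are probability vectors in $c$, since $\sum_c a_{kc}=\operatorname{Var}(z_k)=1$.

**Lemma 2.1.** *For any distribution of $(x_k,S)$ with $0<\sigma_k<\infty$ and all $p_h>0$,*
$$
g_k=4\sum_c\frac{(a_{kc}-\pi_c)^2}{\pi_c}=4\Big(\sum_c\frac{a_{kc}^2}{\pi_c}-1\Big). \tag{2.2}
$$

The algebra behind (2.2) is the scalar case of the expansion of Li and Wang (2007), which also appears as Lemma 2.4 of Xu et al. (2018). Those papers use it to pass from pairs to moments. Our point is that the estimation error is easier to bound in the pairwise form. For $n\ge2$, consider the U-statistic
$$
\tilde a_{kc}=\frac1{n(n-1)}\sum_{i\ne j}\tfrac12(z_{ki}-z_{kj})^2\,I\{(S_i,S_j)=c\},
$$
where $z_{ki}=(x_{ki}-\mu_k)/\sigma_k$. It is unbiased for $a_{kc}$ and involves no estimated parameters.

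**Proposition 2.2.** *Suppose that $|\tilde a_{kc}-a_{kc}|\le\varepsilon$ for all $c$ and $|\hat p_h-p_h|\le\theta\le q/2$ for all $h$. Then*
$$
|\hat g_k-g_k|\le 8H^2\varepsilon/q^2+24\theta/q^3 .
$$

This inequality is deterministic. It needs no lower bound on $\hat\sigma_k$, and $\varepsilon$ need not be small.

## 3 Sure Independence Screening

For a threshold $\gamma$, the screened set is $\widehat{\mathcal A}=\{k:\hat g_k\ge\gamma\}$. The conditions of Xu et al. (2018) are as follows.

- **(C1)** The dimension satisfies $p>n$ and $\log p=O(n^\xi)$, where $0<\xi<1-2\kappa$ and $\kappa$ is as in (C3).
- **(C2)** For constants $\varsigma\in(0,1/4)$ and $K_0$, we have $E\exp(tz_k^2)\le K_0$ whenever $|t|\le\varsigma$ and $1\le k\le p$.
- **(C3)** For constants $c_0>0$ and $\kappa\in[0,1/2]$, every $k\in\mathcal A$ has $g_k>2c_0n^{-\kappa}$.

Put $L=K_0/\varsigma$. Since $K_0\ge1$, we have $L>4$. Fix any $\tau>0$ and let
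$$
C_*=30(2+\tau)HL/q^3 .
$$
Condition (C1) gives $(\log p/n)^{1/2}=o(n^{-\kappa})$. It therefore implies that, for all large $n$,
$$
p>n,\qquad \log p/n\le q^2/(4+2\tau)^2, \tag{3.1}
$$
$$
C_*(\log p/n)^{1/2}\le c_0n^{-\kappa}. \tag{3.2}
$$
These are the only consequences of (C1) that we need.

**Theorem 3.1.** *(i) Under (C2) and (3.1),*
$$
\Pr\Big\{\max_{1\le k\le p}|\hat g_k-g_k|\ge C_*(\log p/n)^{1/2}\Big\}\le2p^{-\tau-1}.
$$
*(ii) If (C3) and (3.2) hold as well and $\gamma\le c_0n^{-\kappa}$, then*
$$
\Pr\{\mathcal A\subseteq\widehat{\mathcal A}\}\ge1-2p^{-\tau-1}.
$$

This contains Theorem 3.1 of Xu et al. (2018), which has $72$ in place of $2$ and a constant $C_0$ in place of $C_*$. Their equation (6.12) defines $C_0$ as a sum of positive terms. One of them is $4HC_3^2q/(4+2\tau)$, where $C_3\ge(4+2\tau)L/q^2$. Hence
$$
C_0\ge8(2+\tau)HL^2/q^3>32(2+\tau)HL/q^3>C_* .
$$
The range of sample sizes is not reduced either. The original proof invokes (C1) to assume (3.1), and again to assume (3.2) with the larger constant $C_0$.

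To verify the hypothesis of Proposition 2.2, we use a standard tail bound.

**Lemma 3.2.** *Let $W_1,\ldots,W_n$, $n\ge2$, be independent and identically distributed. Let $f\ge0$ satisfy $E\exp\{f(W_1,W_2)\}\le K^2$, and put $\bar f=\{n(n-1)\}^{-1}\sum_{i\ne j}f(W_i,W_j)$. Then, for $0<s\le K$,*
$$
\Pr\{|\bar f-E\bar f|\ge2Ks\}\le2\exp(-ns^2/3).
$$

The proof combines the permutation argument of Hoeffding (1963, Section 5) with the usual exponential moment estimate, of the kind used by Cai, Liu and Luo (2011). We include it for completeness.

## 4 Appendix: Proofs

In the first two proofs, $k$ is fixed and omitted from the notation.

**Proof of Lemma 2.1.** Put $\alpha_h=V_h/p_h-1$ and $\beta_h=U_h/p_h$. Expanding $(z-z')^2$ gives, for $c=(h,l)$,
$$
2(a_c/\pi_c-1)=\alpha_h+\alpha_l-2\beta_h\beta_l .
$$
Since $z$ is standardized, $E\alpha_S=E\beta_S=0$. By independence, $\alpha_S$, $\alpha_{S'}$ and $\beta_S\beta_{S'}$ are therefore pairwise orthogonal. Thus
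$$
4\sum_c\pi_c(a_c/\pi_c-1)^2=2E\alpha_S^2+4(E\beta_S^2)^2=g .
$$
The second equality in (2.2) follows from $\sum_ca_c=\sum_c\pi_c=1$. $\square$

**Proof of Proposition 2.2.** No slice is empty, because $\hat p_h\ge q/2$. Put $\hat\pi_c=\hat p_h\hat p_l$. If $\hat\sigma>0$, Lemma 2.1 applied to the empirical distribution gives
$$
\hat g=4\Big(\sum_c\frac{\hat a_c^2}{\hat\pi_c}-1\Big), \tag{4.1}
$$
with the probability vector $\hat a_c=n^{-2}\sum_{i,j}\frac12(\hat z_i-\hat z_j)^2I\{(S_i,S_j)=c\}$. The terms with $i=j$ vanish, and $z_i-z_j=(\hat\sigma/\sigma)(\hat z_i-\hat z_j)$. Hence $\tilde a=\lambda\hat a$ for a scalar $\lambda$. If $\hat\sigma=0$, this relation and (4.1) hold with $\hat a=\hat\pi$ and $\lambda=0$.

Summing coordinates gives $\lambda-1=\sum_d(\tilde a_d-a_d)$, so
$$
\hat a_c-a_c=(\tilde a_c-a_c)-(\lambda-1)\hat a_c=\sum_d\{I(d=c)-\hat a_c\}(\tilde a_d-a_d).
$$
The coefficients in braces lie in $[-1,1]$. Therefore $|\hat a_c-a_c|\le H^2\varepsilon$.

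Next, let $\eta=\theta/q\le1/2$. Each $\hat p_h/p_h$ lies in $[1-\eta,1+\eta]$, so
$$
1-2\eta\le(1+\eta)^{-2}\le\pi_c/\hat\pi_c\le(1-\eta)^{-2}\le1+6\eta,
$$
where the outer inequalities follow from convexity on $[0,1/2]$. Since $\pi_c\ge q^2$, we obtain $|1/\hat\pi_c-1/\pi_c|\le6\theta/q^3$.

Subtract (2.2) from (4.1), and use $\sum_c(\hat a_c+a_c)=2$ and $\sum_c\hat a_c^2\le1$:
$$
\frac{|\hat g-g|}{4}\le\sum_c\frac{(\hat a_c+a_c)|\hat a_c-a_c|}{\pi_c}+\sum_c\hat a_c^2\Big|\frac1{\hat\pi_c}-\frac1{\pi_c}\Big|\le\frac{2H^2\varepsilon}{q^2}+\frac{6\theta}{q^3}.\qquad\square
$$

**Proof of Lemma 3.2.** Let $t=\pm s/K$ and $m=\lfloor n/2\rfloor\ge n/3$. Since $|t|\le1$ and $f\ge0$, the exponential series gives
$$
Ee^{tf}\le1+tEf+t^2Ee^f\le\exp(tEf+s^2).
$$
The statistic $\bar f$ is the average of $m^{-1}\sum_{i=1}^mf(W_{\nu(2i-1)},W_{\nu(2i)})$ over all permutations $\nu$ of $\{1,\ldots,n\}$. Each of these sums has independent terms. Jensen's inequality thus yields $E\exp\{mt(\bar f-E\bar f)\}\le e^{ms^2}$. By Markov's inequality,
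$$
\Pr\{t(\bar f-E\bar f)\ge2s^2\}\le e^{-ms^2}.
$$
Adding the bounds for the two signs of $t$ completes the proof. $\square$

**Proof of Theorem 3.1.** Let $\theta=(2+\tau)(\log p/n)^{1/2}$. By (3.1), $\theta\le q/2$ and
$$
1\le H^2\le q^{-2}\le\frac1{4\theta^2}\le\frac{n}{16\log2}<n<p .
$$
Also $3n\theta^2/4=\frac34(2+\tau)^2\log p\ge(3+\tau)\log p$.

The kernel $f=\frac{\varsigma}{2}(z_k-z_k')^2I\{(S,S')=c\}$ is at most $\varsigma z_k^2+\varsigma (z_k')^2$. Hence $Ee^f\le K_0^2$ by (C2) and independence. Lemma 3.2, with $K=K_0$ and $s=3\theta/2<1\le K_0$, gives
$$
\Pr\{|\tilde a_{kc}-a_{kc}|\ge3L\theta\}\le2e^{-3n\theta^2/4}\le2p^{-\tau-3}.
$$
For the binomial proportion $\hat p_h$, Hoeffding's (1963) inequality gives
$$
\Pr\{|\hat p_h-p_h|\ge\theta\}\le2e^{-2n\theta^2}\le2p^{-\tau-3}.
$$
There are $pH^2+H\le p(n+1)\le p^2$ such events, so their union has probability at most $2p^{-\tau-1}$.

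Outside this union, Proposition 2.2 applies to every $k$ with $\varepsilon=3L\theta$. Since $Hq\le1$ and $HL>4$,
$$
\max_k|\hat g_k-g_k|\le\frac{24(HL+1)\theta}{q^3}<\frac{30HL\theta}{q^3}=C_*(\log p/n)^{1/2}.
$$
This proves (i). On the same event, (C3) and (3.2) give $\hat g_k>2c_0n^{-\kappa}-c_0n^{-\kappa}\ge\gamma$ for every $k\in\mathcal A$, which proves (ii). $\square$
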